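\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ss}{\mathbf S}
\newcommand{\U}{\mathscr U}
\newcommand{\T}{\mathscr T}
\newcommand{\PP}{\mathscr P}
\newcommand{\ud}{u_{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{\emph{Step #1.}}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal orders of first--degree finite elements\\ for the sparse control of fractional diffusion}
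\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a sparse optimal control problem for spectral fractional diffusion, on a convex polytope of $\R^n$, can be solved by discretizing the Caffarelli--Silvestre extension with first--degree elements on $N$ cells. The desired state belongs to $\HH^{1-s}(\Omega)$, and the error is the sum of the $L^2$ errors in the control and the state. For the tensor product scheme of Ot\'arola and Salgado, with piecewise constant controls on a shape regular base mesh, the known order $N^{-1/(n+1)}$ improves to $N^{-2/(2n+1)}$. This is best possible for every desired state whose optimal control is nonzero. For such a desired state, no mesh of the cylinder, however anisotropic or adapted, does better than $N^{-2/(n+1)}$. If the control is not discretized and one mesh has to serve a sufficiently large ball of desired states, the optimal exponent over all meshes is
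\[
\min\left\{\frac{2}{n+1},\ \frac{2(1+s)}{2n+1-s}\right\}.
\]
Here a logarithmic factor is allowed when $s=n/(n+2)$, and $s=1/2$ is excluded when $n\ge3$. In particular, for $s<1/(2n+1)$ no such mesh reaches the order $N^{-1/n}$.
\end{abstract}

\noindent\textbf{Key words.} sparse optimal control, fractional diffusion, finite elements, lower bounds, anisotropic meshes, optimal convergence rates.

\smallskip
\noindent\textbf{AMS subject classifications.} 35J70, 35R11, 41A25, 49M25, 65N15, 65N30.

\section{Introduction}

The purpose of this work is to find the limits of first--degree finite elements for a nondifferentiable control problem governed by fractional diffusion. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded, open, convex polytope. Let
\[
\LL w=-\operatorname{div}(A\nabla w)+cw
\]
carry homogeneous Dirichlet conditions, with $A$ Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. Fix $s\in(0,1)$, parameters $\sigma,\nu>0$ and bounds $\mathsf a<0<\mathsf b$. For a desired state $\ud$, the problem is to minimize
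\begin{equation}\label{eq:J}
J(u,z)=\frac12\|u-\ud\|_{L^2(\Omega)}^2+\frac\sigma2\|z\|_{L^2(\Omega)}^2+\nu\|z\|_{L^1(\Omega)}
\end{equation}
under the constraints
\begin{equation}\label{eq:state}
\LL^su=z\ \text{ in }\Omega,\qquad \mathsf a\le z\le\mathsf b\ \text{ a.e. in }\Omega .
\end{equation}

Ot\'arola and Salgado \cite{OS} solve this problem through the extension of \cite{CS,ST}, which is posed on the cylinder $\C=\Omega\times(0,\infty)$. They use first--degree elements on a graded tensor product mesh with $N$ cells, and piecewise constant controls on its base. For $\ud\in\HH^{1-s}(\Omega)$ they prove that
\begin{equation}\label{eq:OS}
\|\bar z-\bar Z\|_{L^2(\Omega)}+\|\bar u-\bar U\|_{\HH^s(\Omega)}\lesssim|\log N|^{2s}N^{-1/(n+1)},
\end{equation}
and they describe this bound as quasi--optimal in terms of degrees of freedom. There are two reasons to examine that description.
\begin{itemize}
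\item The exponent $1/(n+1)$ is the natural one for the energy error in the $(n+1)$--dimensional cylinder. The control problem, however, only involves traces on $\Omega$. A lower bound for the energy error does not give the same lower bound for them.
\item The tensor product structure, and the balance between horizontal and vertical resolution, are choices. One would like to know whether another mesh can remove the cost of the additional dimension.
\end{itemize}

The discretization of the extension goes back to \cite{NOS}. An $L^2$ estimate of order $N^{-(1+s)/(n+1)}$ for the trace, up to a logarithm, is given in \cite{NOS3}. The control problem with $\nu=0$ is treated in \cite{AO}, where this order is obtained with the variational discretization of \cite{Hinze}. An adaptive method for \eqref{eq:J}--\eqref{eq:state} is proposed in \cite{Oad}, with an observed order $N^{-1/3}$ for $n=2$. For the state equation, the additional dimension can be removed, up to logarithms, by $hp$ elements in the extended variable \cite{MPSV,BMNOSS} or by sparse tensor products \cite{BMNOSS}. The former raise the polynomial degree and the latter have far fewer unknowns than cells, so neither is covered by our lower bounds. Control problems have also been solved without the extension; see \cite{DKRS} and, for the integral fractional Laplacian, \cite{BFOQ}. Hofreither \cite{Hof} showed that a tensor product discretization of the extension is a rational approximation of $\lambda^{-s}$, whose error is the square of a one--dimensional energy error. We use this idea in Lemma~\ref{le:vertical}. Lower bounds for piecewise polynomial approximation on regular families of meshes can be found in \cite{LXX}. We are not aware of lower bounds for these control schemes that allow the mesh to be chosen freely.

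Our main contribution is a set of matching upper and lower bounds for the sum of the $L^2$ errors in the control and the state. The optimal exponents $r$ in $N^{-r}$, for $\ud\in\HH^{1-s}(\Omega)$, are the following.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
mesh of the cylinder & control & optimal exponent\\
\hline
tensor product & piecewise constant, base mesh & $\frac{2}{2n+1}$\\
tensor product & not discretized & $r_\otimes=\frac{2(1+s)}{2n+1+s}$\\
arbitrary & not discretized & $r_*=\min\big\{\frac2{n+1},\frac{2(1+s)}{2n+1-s}\big\}$\\
either & piecewise constant, separate mesh & $\min\{\frac1n,r_\otimes\}$ or $\min\{\frac1n,r_*\}$\\
\hline
\end{tabular}
\end{center}
Control meshes are shape regular, and ``first--degree'' means $\mathbb P_1(\R^n)\otimes\mathbb P_1(\R)$ on each cell. This includes simplices and prisms, but not $\mathbb Q_1$ elements in the base.

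The first row is sharp for every desired state with $\bar z\ne0$, and its upper bound holds in the norms of \eqref{eq:OS}. The barrier $N^{-2/(n+1)}$ also holds for every such desired state and every mesh, so it applies to adaptive methods. The last three rows are worst--case statements, in which the mesh is chosen for a sufficiently large ball of desired states. For arbitrary meshes we allow a logarithmic factor when $s=n/(n+2)$, and we exclude $s=1/2$ when $n\ge3$. For $n=2$, the exponent $1/3$ in \eqref{eq:OS} becomes $2/5$ for the same scheme, while $r_*$ increases from $2/5$ to $2/3$ as $s$ goes from $0$ to $1/2$.

The second term in $r_*$ comes from a conflict between two scales. An oscillation of wavelength $\ell$ in the desired state needs cells of width $\ell$ up to height $\ell$. At that height, the $y^{2s}$ singularity of the extended state needs cells much thinner than $\ell$. A mesh has to pay for the product of the two resolutions. The matching upper bound uses prisms whose bases are coarsened as $y$ increases.

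The paper is organized as follows. Section~\ref{sec:prelim} collects facts about the extension, and section~\ref{sec:control} defines the discretizations. Lower bounds are proved in section~\ref{sec:fixed} for a fixed desired state and in section~\ref{sec:class} for a ball of desired states. Section~\ref{sec:upper} constructs the meshes that attain them. The optimal orders are stated in section~\ref{sec:final}.

\section{Notation and preliminaries}\label{sec:prelim}

Points of $\C$ are written $x=(x',y)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ may depend on the data of the problem, but never on the discretization.

\subsection{Fractional powers and the extension problem}
Let $(\lambda_k,\varphi_k)$ be the $L^2$--orthonormal eigenpairs of $\LL$, with $\lambda_1$ the smallest eigenvalue. Set $f_k=(f,\varphi_k)$, $\|f\|_{\HH^t}^2=\sum_k\lambda_k^tf_k^2$ and $\Ss=\LL^{-s}$. Since $\Omega$ is convex, $\HH^2=H^2(\Omega)\cap H_0^1(\Omega)$.

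Let $\alpha=1-2s$ and $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$. We denote by $\mathcal H$ the subspace of $H^1(y^\alpha,\C)$ whose elements vanish on the lateral boundary, endowed with
\[
a(w,v)=\frac1{d_s}\int_\C y^\alpha\left(A\nabla_{x'}w\cdot\nabla_{x'}v+\partial_yw\,\partial_yv+cwv\right)\dd x,\qquad \|w\|_a^2=a(w,w).
\]
For $f\in\HH^{-s}$, let $\U_f\in\mathcal H$ solve $a(\U_f,v)=(f,\tr v)$ for all $v\in\mathcal H$, where $\tr$ is the trace at $y=0$. We recall from \cite{ST,NOS} that
\begin{equation}\label{eq:trace}
\tr\U_f=\Ss f,\qquad \|\U_f\|_a=\|f\|_{\HH^{-s}},\qquad \|\tr v\|_{\HH^s}\le\|v\|_a,
\end{equation}
and that
\begin{equation}\label{eq:rep}
\U_f(\cdot,y)=\sum_kf_k\psi_{\lambda_k}(y)\varphi_k=\frac1{\Gamma(s)}\int_0^\infty e^{-y^2/(4t)}\,t^{s-1}e^{-t\LL}f\dd t .
\end{equation}
Here $\psi_\lambda(y)=\lambda^{-s}\psi(\sqrt\lambda y)$ and $\psi(r)=2^{1-s}\Gamma(s)^{-1}r^sK_s(r)$. The asymptotics of the Bessel function $K_s$ give
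\begin{equation}\label{eq:psi}
\lambda^s|\psi_\lambda(y)|+y^{1-2s}|\psi_\lambda'(y)|+y^{2-2s}|\psi_\lambda''(y)|\lesssim e^{-\sqrt\lambda y/2}.
\end{equation}
They also give $\psi(r)\approx r^{s-1/2}e^{-r}$ for $r\ge1$, and $\psi''(r)/\psi(r)\to1$ as $r\to\infty$.

\subsection{Galerkin subspaces}
For a closed subspace $\V\subset\mathcal H$, let $G_\V f$ be the $a$--orthogonal projection of $\U_f$ onto $\V$, and let $\Ss_\V f=\tr G_\V f$. The operator $\Ss_\V$ is self--adjoint in $L^2(\Omega)$, and $\|\Ss_\V f\|_{\HH^s}\le\|f\|_{\HH^{-s}}$. For closed subspaces $\V\subset\V'$ we put
\[
\delta(f;\V,\V')=\|G_{\V'}f-G_\V f\|_a=\dist(G_{\V'}f,\V).
\]
By Pythagoras' theorem, $\delta$ does not decrease when $\V$ shrinks or $\V'$ grows. Galerkin orthogonality yields
\begin{equation}\label{eq:CS}
((\Ss_{\V'}-\Ss_\V)f,f)=\delta(f;\V,\V')^2,\qquad |((\Ss_{\V'}-\Ss_\V)f,g)|\le\delta(f;\V,\V')\,\delta(g;\V,\V').
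\end{equation}

\section{The control problem and its discretizations}\label{sec:control}

\subsection{Optimality conditions}
Define
\[
\Phi(t)=\operatorname{Proj}_{[\mathsf a,\mathsf b]}\left(\sigma^{-1}\operatorname{sign}(t)(|t|-\nu)_+\right).
\]
By \cite[Theorems 3 and 6, Corollary 7]{OS}, problem \eqref{eq:J}--\eqref{eq:state} has a unique solution, which is characterized by
\begin{equation}\label{eq:opt}
\bar u=\Ss\bar z,\qquad q=\Ss(\ud-\bar u),\qquad \bar z=\Phi(q).
\end{equation}
If $\ud\in\HH^{1-s}$, then $\bar z\in H_0^1(\Omega)$ \cite[Theorem 9]{OS}. This regularity comes with a bound. Since $\sigma\Phi'\in\{0,1\}$ and $\Phi(0)=0$, we have $\sigma\|\bar z\|_{\HH^1}^2\le(q,\bar z)_{\HH^1}\le(\Ss\ud,\bar z)_{\HH^1}$. Hence
\begin{equation}\label{eq:reg}
\|\bar z\|_{\HH^1}+\|\bar u\|_{\HH^1}+\|q\|_{\HH^1}\lesssim\|\ud\|_{\HH^{1-s}} .
\end{equation}

\subsection{First--degree discretizations}

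\begin{definition}[first--degree space]
A \emph{mesh} $\T$ is a finite partition of $\Omega\times(0,\mathcal Y)$, for some $\mathcal Y>0$, into measurable sets called cells. A \emph{first--degree space} on $\T$ is a subspace $\V\subset\mathcal H$ whose elements vanish for $y>\mathcal Y$ and agree on each cell with a polynomial in $\mathbb P_1(\R^n)\otimes\mathbb P_1(\R)$. We call $\T$ a \emph{tensor product mesh} if it is the product of a partition $\T_\Omega$ of $\Omega$ and a partition of $(0,\mathcal Y)$ into $M$ intervals.
\end{definition}

A \emph{control mesh} $\PP$ is a partition of $\Omega$ into convex sets $K$ whose diameters satisfy $h_K^n\le C_0|K|$. The constant $C_0$ is fixed, and is large enough to admit the uniform refinements of one triangulation of $\Omega$. We write $h_\PP=\max_Kh_K$ and let $\Pi$ be the $L^2$ projection onto piecewise constants. If the control is not discretized, we set $\Pi=I$ and $h_\PP=\#\PP=0$.

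\begin{definition}[discretization]
A \emph{discretization} $\mathcal D$ consists of a first--degree space $\V$ and one of these projections $\Pi$. Its \emph{size} is $N=\#\T+\#\PP$. The discrete control $\bar Z$ minimizes $J(\Ss_\V Z,Z)$ over all $Z=\Pi Z$ with $\mathsf a\le Z\le\mathsf b$. The discrete state is $\bar U=\Ss_\V\bar Z$, and the error is
\[
e(\mathcal D,\ud)=\|\bar z-\bar Z\|+\|\bar u-\bar U\|.
\]
\end{definition}

The scheme of \cite{OS}, with a simplicial base, is the case of a tensor product mesh with $\PP=\T_\Omega$. As in \cite[section 6.2]{OS}, the discrete optimality conditions are
\begin{equation}\label{eq:dopt}
Q=\Pi\Ss_\V(\ud-\bar U),\qquad \bar Z=\Phi(Q).
\end{equation}

\begin{lemma}[reduction to the state equation]\label{le:reduction}
If $\|(\Ss-\Ss_\V)f\|\le\eps\|f\|_{\HH^{1-s}}$ for all $f\in\HH^{1-s}$, then
$e(\mathcal D,\ud)\lesssim(\eps+h_\PP)\|\ud\|_{\HH^{1-s}}$.
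\end{lemma}
\begin{proof}
By \eqref{eq:opt} and \eqref{eq:dopt}, we have $q-Q+\Pi\Ss_\V^2\Pi(\bar z-\bar Z)=\rho$, where
\[
\rho=(q-\Pi q)+\Pi(\Ss-\Ss_\V)(\ud-\bar u)+\Pi\Ss_\V(\Ss_\V\Pi\bar z-\Ss\bar z).
\]
The function $\Phi$ is nondecreasing with Lipschitz constant $1/\sigma$, and $\Pi\Ss_\V^2\Pi\ge0$. Therefore
\[
\sigma\|\bar z-\bar Z\|^2\le(q-Q,\bar z-\bar Z)\le(\rho,\bar z-\bar Z).
\]
Poincar\'e's inequality and \eqref{eq:reg} give $\|\rho\|\lesssim(\eps+h_\PP)\|\ud\|_{\HH^{1-s}}$. For the state we use
\begin{equation}\label{eq:uU}
\bar u-\bar U=(\Ss-\Ss_\V)\bar z+\Ss_\V(\bar z-\bar Z).\qedhere
\end{equation}
\end{proof}

\section{Lower bounds for a fixed desired state}\label{sec:fixed}

The errors on $\Omega$ control the \emph{square} of the energy error in the cylinder. Indeed, testing \eqref{eq:uU} with $\bar z$ and using \eqref{eq:CS}, we obtain
\begin{equation}\label{eq:square}
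\dist(\U_{\bar z},\V)^2=(\bar z,\bar u-\bar U)-(\Ss_\V\bar z,\bar z-\bar Z)\lesssim\|\bar z\|\,e(\mathcal D,\ud).
\end{equation}
To bound the left hand side from below, we find a set on which the extension is concave in $x'$ and convex in $y$. For $\xi=(\xi',\xi_{n+1})\in\R^{n+1}$ we write $\tilde\xi=(-\xi',\xi_{n+1})$.

\begin{lemma}[saddle set]\label{le:saddle}
Let $0\ne f\in L^2(\Omega)$. There are a compact set $\mathcal A\subset\C$ of positive measure and $c_1>0$ such that, for $\U=\U_f$ or $\U=-\U_f$,
\begin{equation}\label{eq:saddle}
\left(\nabla\U(x_1)-\nabla\U(x_2)\right)\cdot(\tilde x_1-\tilde x_2)\ge c_1|x_1-x_2|^2\qquad\forall x_1,x_2\in\mathcal A .
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda$ be the smallest eigenvalue that occurs in the expansion of $f$, and let $\varphi\neq0$ be the component of $\Ss f$ in its eigenspace. After a change of sign, $\max\varphi>0$. By \eqref{eq:rep} and the asymptotics of $\psi$, as $y\to\infty$,
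\begin{equation}\label{eq:limit}
\frac{\U(\cdot,y)}{\psi(\sqrt\lambda y)}\to\varphi,\qquad\frac{\partial_y^2\U(\cdot,y)}{\psi(\sqrt\lambda y)}\to\lambda\varphi\qquad\text{in }H^2(\Omega).
\end{equation}
Elliptic regularity \cite[Chapters 8 and 9]{GT} gives $\varphi\in C(\bar\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ and $\U\in W^{2,p}_{\rm loc}(\C)$ for every $p<\infty$. In particular, $\nabla\varphi$ and $\nabla\U$ are continuous and differentiable almost everywhere.

We now use Alexandrov's argument. For every small $\xi'$, the function $\varphi(x')-\xi'\cdot x'$ attains its maximum at an interior point where $\varphi>0$. At almost every such point $D^2\varphi\le0$, and the image of these points under $\nabla\varphi$ contains a ball. By the area formula, the set $\{\varphi>0,\ D^2\varphi<0\}$ has positive measure.

By \eqref{eq:limit} and Fubini's theorem, the set where $D_{x'}^2\U<0<\partial_y^2\U$ has positive measure in $\C$. At its points,
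\[
D^2\U\,\xi\cdot\tilde\xi=-D_{x'}^2\U\,\xi'\cdot\xi'+\partial_y^2\U\,\xi_{n+1}^2>0\qquad\forall\xi\ne0,
\]
because the mixed derivatives cancel. Thus, for almost every $x_1$ in this set, there is $m\in\mathbb N$ such that the inequality in \eqref{eq:saddle} holds with $c_1=1/m$ whenever $|x_2-x_1|<1/m$. One value of $m$ serves a set of positive measure. We take for $\mathcal A$ a compact subset of it with positive measure and diameter less than $1/m$.
\end{proof}

The proof of the next result is a volume argument of the kind used in vector quantization \cite{GL}.

\begin{theorem}[barrier for every mesh]\label{th:barrier}
Let $\ud\in L^2(\Omega)$ be such that $\bar z\ne0$. Every discretization satisfies
\begin{equation}\label{eq:barrier}
e(\mathcal D,\ud)\gtrsim(\#\T)^{-2/(n+1)}.
\end{equation}
If $\T$ is a tensor product mesh with $M$ intervals, then also
\begin{equation}\label{eq:M}
e(\mathcal D,\ud)\gtrsim M^{-2}.
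\end{equation}
The hidden constants depend on $\ud$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:saddle} to $f=\bar z$, and let $V\in\V$. We count the region $y>\mathcal Y$ as one more cell. On a cell $T$, the function $V$ agrees with a polynomial $P=p_0+p_1\cdot x'+y(p_2+p_3\cdot x')$, and
\[
\left(\nabla P(x_1)-\nabla P(x_2)\right)\cdot(\tilde x_1-\tilde x_2)=0\qquad\forall x_1,x_2 .
\]
Consequently, \eqref{eq:saddle} also holds for $\U-P$. For $\tau>0$, the set
\[
\{x\in\mathcal A\cap T:|\nabla(\U-P)(x)|\le\tau\}
\]
therefore has diameter at most $2\tau/c_1$. The union of these sets has measure $\lesssim\tau^{n+1}\#\T$. If $\tau$ is a small multiple of $(\#\T)^{-1/(n+1)}$, it covers at most half of $\mathcal A$. Then $\|\U-V\|_a^2\gtrsim\tau^2$, and \eqref{eq:barrier} follows from \eqref{eq:square}.

On a tensor product mesh a vertical line meets at most $M+1$ cells, so the same union has measure $\lesssim M\tau$. Taking $\tau$ to be a small multiple of $M^{-1}$ proves \eqref{eq:M}.
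\end{proof}

The optimality of $\bar Z$ was not used. Theorem~\ref{th:barrier} thus holds for any control $Z\in L^2(\Omega)$, however it is computed, together with its discrete state $\Ss_\V Z$.

We also need the saturation property of piecewise constants, in a local form.

\begin{lemma}[piecewise constants]\label{le:P0}
Let $0\ne z\in H_0^1(\Omega)$. There is a set $B\subset\Omega$ of positive measure such that every control mesh satisfies
\begin{equation}\label{eq:P0}
(\#\PP)^{-2/n}\lesssim\sum_{K\cap B\ne\emptyset}h_K^{n+2}\lesssim\|z-\Pi z\|^2 .
\end{equation}
If $z$ is affine and nonconstant near a closed cube $D\subset\Omega$, one can take $B=D$.
\end{lemma}
\begin{proof}
Let $z_{x'}$ be the first order Taylor polynomial of $z$ at $x'$. For almost every $x'$, the $L^2$ norm of $z-z_{x'}$ on the ball of center $x'$ and radius $r$ is $o(r^{1+n/2})$; see \cite[section 6.1]{EG}. By Egorov's theorem, this holds uniformly on a set $B$ of positive measure on which $|\nabla z|\gtrsim1$. In the affine case, $B=D$ has both properties.

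Let $x'\in K\cap B$, and shrink $K$ about $x'$ to a set $K'\subset K$ of diameter $\min\{h_K,r_0\}$. The set $K'$ contains a ball of radius $\approx h_{K'}$. For a small fixed $r_0$, the distance from $z$ to the constants in $L^2(K')$ is therefore $\gtrsim h_{K'}^{1+n/2}\gtrsim h_K^{1+n/2}$. This proves the second inequality. The first follows from $|B|\le\sum_{K\cap B\neq\emptyset}h_K^n$ and H\"older's inequality.
\end{proof}

\section{Lower bounds for a class of desired states}\label{sec:class}

For $\varrho>0$ we define the worst--case error
\[
E(\mathcal D)=\sup\left\{e(\mathcal D,\ud):\|\ud\|_{\HH^{1-s}}\le\varrho\right\}.
\]

\subsection{Desired states with known solutions}
Fix a closed cube $D\subset\Omega$ and $z_0\in C_0^\infty(\Omega)$ with $0\le z_0\le\mathsf b/2$. We require that, near $D$, the function $z_0$ be affine, nonconstant and at least $\mathsf b/4$. Choose $\chi_0\in C_0^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on the support of $z_0$, and put $q_0=\sigma z_0+\nu\chi_0$.

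For a smooth function $\zeta$ supported in $D$, with $|\zeta|\le\mathsf b/8$, define
\begin{equation}\label{eq:family}
\ud^\zeta=\Ss(z_0+\zeta)+\LL^s(q_0+\sigma\zeta).
\end{equation}
Since $\Phi(q_0+\sigma\zeta)=z_0+\zeta$, the system \eqref{eq:opt} shows that the corresponding optimal variables are $\bar z=z_0+\zeta$ and $q=q_0+\sigma\zeta$. Moreover,
\begin{equation}\label{eq:norm}
\|\ud^\zeta\|_{\HH^{1-s}}\lesssim1+\|\zeta\|_{\HH^{1+s}} .
\end{equation}

\subsection{The two--scale lower bound}

\begin{theorem}[two--scale barrier]\label{th:twoscale}
There is $\varrho_0>0$ such that the following hold for $\varrho\ge\varrho_0$ and every discretization $\mathcal D$.
\begin{enumerate}
\item[(i)] If $s\ne1/2$, then $E(\mathcal D)\gtrsim(\#\T)^{-2(1+s)/(2n+1-s)}$.
\item[(ii)] If $\T$ is a tensor product mesh, then $E(\mathcal D)\gtrsim(\#\T_\Omega)^{-(1+s)/n}$ for every $s\in(0,1)$.
\end{enumerate}
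\end{theorem}
\begin{proof}
Write $E=E(\mathcal D)$. The ball will contain $\ud^0$, so $E>0$ by Theorem~\ref{th:barrier}. We may assume that $E$ is small. Define $\ell$ by $\ell^{1+s}=\Lambda E$, where the constant $\Lambda$ is fixed in Step 2. The proof has five steps.

\step{1} \emph{Oscillating data.} Place $\approx\ell^{-n}$ disjoint cubes of side $\ell$ in $D$. Let $\eta_j$ be the copy of a fixed nonzero function in $C_0^\infty((0,1)^n)$ that is translated and dilated to the $j$th cube. For signs $\epsilon_j=\pm1$, set
\[
\eta=\sum_j\epsilon_j\eta_j,\qquad \xi=\ell\,\partial_1\eta,\qquad \zeta=\ell^{1+s}\xi .
\]
Then $\|\xi\|\approx1$ and $|\eta|+|\xi|+\ell|\nabla\xi|\lesssim1$. By interpolation, $\|\xi\|_{\HH^t}\lesssim\ell^{-t}$ for $0\le t\le2$. In view of \eqref{eq:norm}, there is a fixed $\varrho_0$ such that $\ud^0$ and all the $\ud^\zeta$ have norm at most $\varrho_0$. Let $V=G_\V\LL^s\zeta$. By \eqref{eq:trace},
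\begin{equation}\label{eq:Venergy}
\|\tr V\|\lesssim\|V\|_a\le\|\zeta\|_{\HH^s}\lesssim\ell .
\end{equation}

\step{2} \emph{The trace of $V$ carries the oscillation.} Consider the desired state $\ud^\zeta$. On $D$ we have $\mathsf b/8\le\bar z\le5\mathsf b/8$ and $q=\nu+\sigma\bar z$. Where $0<\bar Z<\mathsf b$, it follows that $Q-q=\sigma(\bar Z-\bar z)$. Elsewhere in $D$ we have $|\bar Z-\bar z|\ge\mathsf b/8$. In both cases
\[
|Q-q|\lesssim(1+|Q|)\,|\bar Z-\bar z| .
\]
Since $\|Q\|\lesssim1$, we obtain $\|Q-q\|_{L^1(D)}\lesssim E$. On the other hand, $Q=\Pi\Ss_\V\LL^sq+\Pi\Ss_\V(\bar u-\bar U)$, so
\[
\|q-\Pi\Ss_\V\LL^sq\|_{L^1(D)}\lesssim E .
\]
This bound holds both for $q=q_0+\sigma\zeta$ and for $q=q_0$. Subtracting, we find
\[
\|\zeta-\Pi\tr V\|_{L^1(D)}\lesssim E .
\]

Next we remove $\Pi$. If $\Pi\ne I$, Lemma~\ref{le:P0} applied to $z_0$ gives
\[
\|\xi-\Pi\xi\|^2\lesssim\ell^{-2}\sum_{K\cap D\ne\emptyset}h_K^{n+2}\lesssim\ell^{-2}E^2 .
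\]
With \eqref{eq:Venergy}, this implies $|(\xi-\Pi\xi,\tr V)|\lesssim E$. Consequently,
\[
(\xi,\tr V)\ge\ell^{1+s}\|\xi\|^2-CE\gtrsim\ell^{1+s}
\]
once $\Lambda$ is fixed large enough.

\step{3} \emph{The oscillation persists up to height $\ell$.} The Cauchy--Schwarz inequality gives
\[
\|V(\cdot,y)-\tr V\|\lesssim y^s\|V\|_a\lesssim y^s\ell .
\]
Hence there is a fixed $c_2>0$ such that $(\xi,V(\cdot,y))\gtrsim\ell^{1+s}$ for $y\le2c_2\ell$. Let $\Sigma=D\times(c_2\ell,2c_2\ell)$, so that $|\Sigma|\approx\ell$. We integrate by parts in $x_1$ and then integrate in $y$. Together with \eqref{eq:Venergy}, this yields, for every choice of signs,
\begin{equation}\label{eq:corr}
\Big|\int_\Sigma\eta\,\partial_1V\dd x\Big|\gtrsim\ell^{1+s},\qquad\|\partial_1V\|_{L^2(\Sigma)}\lesssim\ell^{1/2+s}.
\end{equation}

We shall use the following consequence of Bessel's inequality. If $g_j$ are mutually orthogonal and $P$ is an orthogonal projection of rank $d$ in a Hilbert space, then the average over all signs satisfies
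\begin{equation}\label{eq:signs}
\operatorname{Ave}\Big\|P\sum_j\epsilon_jg_j\Big\|^2=\sum_j\|Pg_j\|^2\le d\max_j\|g_j\|^2 .
\end{equation}

Suppose that $\T$ is a tensor product mesh. The mean of $\partial_1V$ over $y\in(c_2\ell,2c_2\ell)$ is then piecewise constant on $\T_\Omega$. By \eqref{eq:corr}, the projection of $\eta$ onto the piecewise constants has norm $\gtrsim1$. Now \eqref{eq:signs} gives $1\lesssim\ell^n\,\#\T_\Omega$, which is (ii).

\step{4} \emph{Cells are thin at height $\ell$.} Assume that $s\ne1/2$, that is, $\alpha\ne0$. Let $\U_0=\U_{z_0}$. Since $\LL z_0$ is bounded, the second formula in \eqref{eq:rep} shows that $\LL\U_0=\U_{\LL z_0}$ is bounded in $\C$. The extension equation reads
\[
y^\alpha\partial_y\U_0=-d_sz_0+\int_0^yt^\alpha\LL\U_0(\cdot,t)\dd t .
\]
Dividing by $y^\alpha$ and differentiating, we obtain $\partial_y^2\U_0=\alpha d_sz_0\,y^{2s-2}+O(1)$, uniformly in $\C$. For small $\ell$, it follows that
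\begin{equation}\label{eq:convex}
\operatorname{sign}(\alpha)\,\partial_y^2\U_0\gtrsim\ell^{2s-2}\qquad\text{in }\Sigma .
\end{equation}

Let $V_0=G_\V z_0$. By \eqref{eq:square}, $\|\U_0-V_0\|_a^2\lesssim E$, so that
\[
\|\partial_y(\U_0-V_0)\|_{L^2(\Sigma)}^2\lesssim\ell^{2s-1}E .
\]
For a small fixed $\kappa>0$, Chebyshev's inequality provides a set $\Sigma_0\subset\Sigma$ with
\[
|\Sigma\setminus\Sigma_0|\le\kappa\ell,\qquad|\partial_y(\U_0-V_0)|\le C_\kappa\,\ell^{s-1}E^{1/2}\ \text{ in }\Sigma_0 .
\]
This set does not depend on the signs. On a cell $T$, the derivative $\partial_yV_0$ depends only on $x'$. By \eqref{eq:convex}, almost every vertical line meets $\Sigma_0\cap T$ in a set of length $\lesssim\ell^{1-s}E^{1/2}$. Therefore
\begin{equation}\label{eq:thin}
\|\eta_j\|_{L^2(\Sigma_0\cap T)}^2\lesssim\ell^{n+1-s}E^{1/2}\qquad\text{for all }j\text{ and }T .
\end{equation}

\step{5} \emph{Counting.} The set $\Sigma\setminus\Sigma_0$ contributes at most $C\kappa^{1/2}\ell^{1+s}$ to the integral in \eqref{eq:corr}. We fix $\kappa$ so small that \eqref{eq:corr} remains true on $\Sigma_0$. Let $P_T$ be the orthogonal projection of $L^2(\Sigma_0\cap T)$ onto the span of $1$ and $y$. On each cell, $\partial_1V$ belongs to this span. Thus
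\[
\ell\lesssim\sum_{T\in\T}\|P_T\eta\|_{L^2(\Sigma_0\cap T)}^2 .
\]
We average over the signs and use \eqref{eq:signs} and \eqref{eq:thin}. The result is $\ell\lesssim\ell^{n+1-s}E^{1/2}\,\#\T$. Since $\ell\approx E^{1/(1+s)}$, this says that
\[
\#\T\gtrsim\ell^{s-n}E^{-1/2}\approx E^{-(2n+1-s)/(2+2s)},
\]
which is (i).
\end{proof}

\section{Approximation on layered meshes}\label{sec:upper}

We discretize first in $y$, then in $x'$, and finally we coarsen the upper part of the mesh.

\subsection{The extended variable}
Let $0<\eps\le1/2$ be a tolerance. We use two further parameters, an exponent $0\le\gamma<\min\{s,1-s\}$ and an integer $j_*\ge0$. For $j\in\mathbb Z$, set
\[
y_j=2^{-j},\qquad\theta_j=2^{-\gamma|j-j_*|},\qquad\omega_j=y_j^{2s}e^{-\sqrt{\lambda_1}y_j/2}.
\]
Let $j_+$ be the least integer with $y_{j_+}^{2s}\le\eps$, and let $j_-$ be the largest nonpositive integer with $e^{-\sqrt{\lambda_1}y_{j_-}}\le\eps$. Put $\mathcal Y=2y_{j_-}$.

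For $j_-\le j\le j_+$, divide the \emph{layer} $(y_j,2y_j)$ into $m_j$ equal intervals, where $m_j$ is the least even integer with
\begin{equation}\label{eq:mj}
m_j\ge\left(\frac{\omega_j}{\eps\theta_j}\right)^{1/2}.
\end{equation}
Adding the interval $(0,y_{j_+})$ gives a partition of $(0,\mathcal Y)$. Let $\W$ be the space of continuous piecewise affine functions on it that vanish for $y\ge\mathcal Y$, and let $\Y=H_0^1(\Omega)\otimes\W$.

There are $O(|\log\eps|)$ layers. Hence $\Theta=1+\sum_{j=j_-}^{j_+}\theta_j$ is bounded if $\gamma>0$, and is $O(|\log\eps|)$ if $\gamma=0$.

\begin{lemma}[vertical error]\label{le:vertical}
For $t\ge0$ we have $\|(\Ss-\Ss_\Y)f\|_{\HH^t}\lesssim\Theta\eps\|f\|_{\HH^t}$.
\end{lemma}
\begin{proof}
Define
\[
\|w\|_\lambda^2=\frac1{d_s}\int_0^\infty y^\alpha\left(|w'|^2+\lambda w^2\right)\dd y,
\]
and let $w_\lambda$ be the orthogonal projection of $\psi_\lambda$ onto $\W$ in this norm. Separation of variables gives $G_\Y f=\sum_kf_kw_{\lambda_k}\varphi_k$, and
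\begin{equation}\label{eq:symbol}
\|w_\lambda\|_\lambda^2=w_\lambda(0)\le\lambda^{-s},\qquad\lambda^{-s}-w_\lambda(0)=\min_{w\in\W}\|\psi_\lambda-w\|_\lambda^2 .
\end{equation}
It suffices to bound the minimum by $C\Theta\eps$ for all $\lambda\ge\lambda_1$.

If $\lambda y_{j_+}^2>1$, take $w=0$, since $\lambda^{-s}\le\eps$. Otherwise, let $w$ interpolate $\psi_\lambda$ on the layers and be constant on $(0,y_{j_+})$. By \eqref{eq:psi}, the first interval contributes $\lesssim y_{j_+}^{2s}\le\eps$. The $j$th layer contributes
\[
\lesssim m_j^{-2}y_j^{2s}(1+\lambda y_j^2)e^{-\sqrt\lambda y_j}\lesssim m_j^{-2}\omega_j\le\eps\theta_j .
\]
Finally, subtract on the top layer the affine function that vanishes at $\mathcal Y/2$ and equals $\psi_\lambda(\mathcal Y)$ at $\mathcal Y$. By \eqref{eq:psi}, this correction and the tail $y>\mathcal Y$ contribute $\lesssim e^{-\sqrt{\lambda_1}\mathcal Y/2}\le\eps$.
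\end{proof}

\subsection{Tensor product spaces}
Fix a nested, shape regular and quasi--uniform family of triangulations of $\Omega$, with mesh sizes $\approx2^{-l}$, $l\geq0$. Let $\X\subset H_0^1(\Omega)$ be the continuous piecewise affine space on one of them, with mesh size $\approx H$. Its Ritz projection $R$ for $\LL$ satisfies the standard bounds
\begin{equation}\label{eq:ritz}
\|v-Rv\|\lesssim H\|v-Rv\|_{\HH^1},\qquad\|v-Rv\|_{\HH^1}\lesssim H\|v\|_{\HH^2}.
\end{equation}

\begin{lemma}[horizontal error]\label{le:horizontal}
We have
\begin{equation}\label{eq:horizontal}
\delta(f;\X\otimes\W,\Y)\lesssim H\|f\|_{\HH^{1-s}},\qquad\delta(f;\X\otimes\W,\Y)\lesssim H^s\|f\| .
\end{equation}
Consequently,
\begin{equation}\label{eq:tensor}
\|(\Ss_\Y-\Ss_{\X\otimes\W})f\|+H^s\|(\Ss_\Y-\Ss_{\X\otimes\W})f\|_{\HH^s}\lesssim H^{1+s}\|f\|_{\HH^{1-s}} .
\end{equation}
\end{lemma}
\begin{proof}
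Apply $R$ for each $y$. Since $\LL^{1/2}$ commutes with $G_\Y$, the bounds \eqref{eq:ritz} give
\[
\|(I-R)G_\Y f\|_a\lesssim H\|G_\Y\LL^{1/2}f\|_a\le H\|f\|_{\HH^{1-s}} .
\]
This is the first estimate in \eqref{eq:horizontal}. Interpolation with $\delta\le\|f\|_{\HH^{-s}}$ gives the second. Then \eqref{eq:tensor} follows from \eqref{eq:CS} and \eqref{eq:trace}.
\end{proof}

\subsection{Coarsening away from the base}
Let $h=\eps^{1/(1+s)}$, and let $j_h$ be the largest integer with $y_{j_h}\ge h$. Note that $0\le j_h\le j_+$. For $0\le j\le j_h$, define
\begin{equation}\label{eq:Hj}
H_j=\left(\eps\theta_jy_j^{1-s}\right)^{1/2}.
\end{equation}
These numbers decrease with $j$. By \eqref{eq:mj} and $y_j^{1+s}\ge\eps$, they satisfy
\begin{equation}\label{eq:scales}
H_{j+1}\approx H_j,\qquad y_j/m_j\lesssim H_j\le y_j,\qquad H_{j_h}\lesssim h .
\end{equation}
Choose nested spaces $\X_0\subset\dots\subset\X_{j_h}$ from our family, with mesh sizes $\approx H_j$. For $0\le i\le j_h$, let
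\[
\V_i=\left\{V\in\X_{j_h}\otimes\W:\ V(\cdot,y)\in\X_j\ \text{ whenever }y\ge y_j\text{ and }i\le j\le j_h\right\}.
\]
Then
\[
\X_i\otimes\W\subset\V_i,\qquad\V_0\subset\V_1\subset\dots\subset\V_{j_h}=\X_{j_h}\otimes\W .
\]

The space we compute with is $\V_0$. It is a conforming first--degree space on a mesh $\T$ of prisms with hanging nodes. On the $j$th layer, $0\le j\le j_h$, the base mesh is that of $\X_j$. Below and above these layers it is that of $\X_{j_h}$ and $\X_0$, respectively.

A single duality argument on $\V_0$ is too crude, because the errors for smooth and for rough data are largest at different heights. We therefore estimate each coarsening separately. The next lemma is an interior estimate in the spirit of \cite{NS}, proved by hole filling.

\begin{lemma}[one coarsening]\label{le:coarse}
For $0\le i<j_h$ and $g\in L^2(\Omega)$,
\[
\delta(g;\V_i,\V_{i+1})\lesssim H_i\,y_i^{s-1}\|g\| .
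\]
\end{lemma}
\begin{proof}
Let $V=G_{\V_{i+1}}g$. Let $\LL_{i+1}$ be the Galerkin restriction of $\LL$ to $\X_{i+1}$, and let $(\mu_k,\phi_k)$ be its $L^2$--orthonormal eigenpairs. The inverse inequality gives $\mu_k\lesssim H_i^{-2}$. For $y\ge y_{i+1}$ we can write $V=\sum_kv_k(y)\phi_k$, and we put
\[
\mathcal E_k(y)=\int_y^\infty t^\alpha\left(|v_k'|^2+\mu_kv_k^2\right)\dd t .
\]
The midpoint $y^*$ of the layer $(y_{i+1},y_i)$ is a node, since $m_{i+1}$ is even.

We denote nodal interpolation in $y$ by $\mathcal I$. Suppose that $w$ is piecewise affine in $y$, with values in a Hilbert space, and that $0\le\chi\le1$ is affine between two nodes of this layer. Then, between those nodes and in the norm of $L^2(y^\alpha)$,
\begin{equation}\label{eq:interp}
\|\mathcal I(\chi w)\|\lesssim\|w\|,\qquad\|\mathcal I(\chi w)'\|\lesssim\|w'\|+|\chi'|\,\|w\| .
\end{equation}
Both bounds are immediate on each interval, where the weight is comparable to a constant.

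\step{1} \emph{Decay of high modes.} If $w\in\W$ vanishes on $[0,y_{i+1}]$, then $w\phi_k$ belongs to $\V_{i+1}$ and has zero trace. Hence, for each node $t_1\ge y_{i+1}$, the function $v_k$ minimizes the energy on $(t_1,\infty)$ among the elements of $\W$ with the same value at $t_1$.

Let $t_1<t_2$ be nodes in $[y_{i+1},y^*]$ with $t_2-t_1\ge\mu_k^{-1/2}$. Compare $v_k$ with $\mathcal I(\chi v_k)$, where $\chi$ decreases affinely from $1$ at $t_1$ to $0$ at $t_2$ and vanishes afterwards. By \eqref{eq:interp},
\[
\mathcal E_k(t_1)\le C\left(\mathcal E_k(t_1)-\mathcal E_k(t_2)\right),\qquad\text{that is,}\qquad\mathcal E_k(t_2)\le(1-1/C)\,\mathcal E_k(t_1).
\]
By \eqref{eq:scales}, the intervals in this layer have length $\lesssim H_i\lesssim\mu_k^{-1/2}$. We can thus iterate with steps $t_2-t_1\approx\mu_k^{-1/2}$. This gives $\mathcal E_k(y^*)\lesssim e^{-c_3\sqrt{\mu_k}y_i}\mathcal E_k(y_{i+1})$ with $c_3>0$, and therefore
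\begin{equation}\label{eq:decay}
\mu_k\mathcal E_k(y^*)\lesssim y_i^{-2}\min\{\mu_ky_i^2,1\}\,\mathcal E_k(y_{i+1}).
\end{equation}

\step{2} \emph{An approximation in $\V_i$.} Let $R$ be the Ritz projection onto $\X_i$. For $v\in\X_{i+1}$ we have $\|v-Rv\|_{\HH^1}^2=(\LL_{i+1}v,v-Rv)$. The first bound in \eqref{eq:ritz} then gives
\[
\|v-Rv\|_{\HH^1}\lesssim H_i\|\LL_{i+1}v\|,\qquad\|v-Rv\|\lesssim H_i\|\LL_{i+1}^{1/2}v\| .
\]
Now let $\chi$ vanish below $y^*$, equal $1$ above $y_i$, and be affine in between. Then
\[
V-\mathcal I\left(\chi(V-RV)\right)\in\V_i .
\]
We estimate the correction with \eqref{eq:interp}. The term with $|\chi'|\approx y_i^{-1}$ is dominated by the horizontal energy of $V-RV$, because of \eqref{eq:ritz} and $H_i\le y_i$. Using \eqref{eq:decay}, we arrive at
\begin{equation}\label{eq:distV}
\dist(V,\V_i)^2\lesssim H_i^2\sum_k\mu_k\mathcal E_k(y^*)\lesssim H_i^2y_i^{-2}\sum_k\min\{\mu_ky_i^2,1\}\,\mathcal E_k(y_{i+1}).
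\end{equation}

\step{3} \emph{Comparison with a tensor product solution.} Let
\[
V^\otimes=G_{\X_{i+1}\otimes\W}\,g=\sum_k(g,\phi_k)\,w_{\mu_k}\phi_k .
\]
The last sum in \eqref{eq:distV} is the square of a seminorm of $V$, and this seminorm is dominated by the energy norm. By \eqref{eq:symbol}, the same sum for $V^\otimes$ is
\[
\lesssim\sum_k\min\{\mu_ky_i^2,1\}\,\mu_k^{-s}(g,\phi_k)^2\le y_i^{2s}\|g\|^2 .
\]
Since $\X_{i+1}\otimes\W\subset\V_{i+1}\subset\Y$, Lemma~\ref{le:horizontal} gives
\[
\|V-V^\otimes\|_a\le\delta(g;\X_{i+1}\otimes\W,\Y)\lesssim H_i^s\|g\|\le y_i^s\|g\| .
\]
The last sum in \eqref{eq:distV} is thus $\lesssim y_i^{2s}\|g\|^2$, and the lemma follows.
\end{proof}

\begin{theorem}[layered meshes]\label{th:layered}
The parameters $\gamma$ and $j_*$ can be chosen so that, if $s\ne n/(n+2)$,
\[
\|(\Ss-\Ss_{\V_0})f\|\lesssim\eps\|f\|_{\HH^{1-s}},\qquad\dim\V_0\lesssim\#\T\lesssim\eps^{-1/r_*}.
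\]
If $s=n/(n+2)$, the bounds for the error and for $\#\T$ hold with an additional factor $|\log\eps|$.
\end{theorem}
\begin{proof}
Since $\X_i\otimes\W\subset\V_i\subset\V_{i+1}\subset\Y$, Lemma~\ref{le:horizontal} gives $\delta(f;\V_i,\V_{i+1})\lesssim H_i\|f\|_{\HH^{1-s}}$. We combine this with \eqref{eq:CS}, Lemma~\ref{le:coarse} and \eqref{eq:Hj}:
\[
\|(\Ss_{\V_{i+1}}-\Ss_{\V_i})f\|\lesssim H_i^2y_i^{s-1}\|f\|_{\HH^{1-s}}=\eps\theta_i\|f\|_{\HH^{1-s}} .
\]
Sum over $i$, and add Lemma~\ref{le:vertical} and \eqref{eq:tensor} with $H=H_{j_h}\lesssim h$. The result is
\[
\|(\Ss-\Ss_{\V_0})f\|\lesssim\Theta\eps\|f\|_{\HH^{1-s}} .
\]

It remains to count the cells. For $0\le j\le j_h$ we have $m_j\approx(\eps\theta_j)^{-1/2}y_j^s\ge h^{-(1-s)/2}$. This lower bound is a negative power of $\eps$, so it absorbs the $O(|\log\eps|)$ intervals that are due to rounding. Geometric summation then gives $\sum_{j>j_h}m_j\lesssim m_{j_h}$ and $\sum_{j<0}m_j\lesssim m_0$. Hence
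\[
\#\T\lesssim\sum_{j=0}^{j_h}m_jH_j^{-n}\approx\eps^{-(n+1)/2}\sum_{j=0}^{j_h}\theta_j^{-(n+1)/2}y_j^\beta,\qquad\beta=s-\frac{n(1-s)}2 .
\]
The sign of $\beta$ is that of $s-n/(n+2)$. When $\beta\neq0$ we take $0<\gamma<2|\beta|/(n+1)$, so that $\Theta\lesssim1$.

If $\beta>0$, choose $j_*=0$. The sum is bounded, and $\#\T\lesssim\eps^{-(n+1)/2}$.

If $\beta<0$, choose $j_*=j_h$. The sum is $\lesssim h^\beta$, and
\[
\#\T\lesssim\eps^{-(n+1)/2}h^\beta=\eps^{-(2n+1-s)/(2+2s)} .
\]

If $\beta=0$, choose $\gamma=0$. Both the sum and $\Theta$ are then $O(|\log\eps|)$.

In each case the exponent of $\eps$ is $-1/r_*$.
\end{proof}

\section{The optimal orders}\label{sec:final}

We begin with the scheme of \cite{OS}, allowing any shape regular base and any partition in the extended variable.

\begin{theorem}[optimal order of the tensor product scheme]\label{th:main1}
Let $\ud\in\HH^{1-s}$, and consider the discretizations on tensor product meshes with $\PP=\T_\Omega$.
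\begin{enumerate}
\item[(i)] For every large $N$ there is one of size at most $N$, independent of $\ud$, such that
\[
\|\bar z-\bar Z\|+\|\bar u-\bar U\|_{\HH^s}\lesssim N^{-2/(2n+1)}\|\ud\|_{\HH^{1-s}} .
\]
\item[(ii)] If $\bar z\ne0$, every one of size $N$ satisfies
\[
\|\bar z-\bar Z\|+\|\bar u-\bar U\|\gtrsim N^{-2/(2n+1)},
\]
with a constant that depends on $\ud$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $\gamma>0$ and $j_*=0$. Then $\Theta\lesssim1$ and, by \eqref{eq:mj}, $M\lesssim\eps^{-1/2}$. Let $\V=\X\otimes\W$ with $H=\eps$, so that the size is $\lesssim\eps^{-n-1/2}$. Lemmas~\ref{le:vertical}, \ref{le:horizontal} and \ref{le:reduction} give $\|\bar z-\bar Z\|\lesssim\eps\|\ud\|_{\HH^{1-s}}$. Lemmas~\ref{le:vertical} and \ref{le:horizontal} also give $\|(\Ss-\Ss_\V)\bar z\|_{\HH^s}\lesssim\eps\|\bar z\|_{\HH^1}$. The estimate for the state follows from \eqref{eq:uU} and \eqref{eq:reg}.

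For (ii), write $e=e(\mathcal D,\ud)$. Lemma~\ref{le:P0} gives $\#\T_\Omega\gtrsim e^{-n}$, and \eqref{eq:M} gives $M\gtrsim e^{-1/2}$. Thus $N\ge M\,\#\T_\Omega\gtrsim e^{-n-1/2}$.
\end{proof}

\begin{remark}[the meshes of \cite{OS}]
In \cite{OS} the two resolutions are tied by $M\approx(\#\T_\Omega)^{1/n}$. Under that constraint, Lemma~\ref{le:P0} shows that \eqref{eq:OS} is sharp up to the logarithm whenever $\bar z\neq0$. The gain in Theorem~\ref{th:main1} comes from using only $M\approx(\#\T_\Omega)^{1/(2n)}$ intervals.
\end{remark}

We conclude with the worst--case orders. Recall that
\[
r_\otimes=\frac{2(1+s)}{2n+1+s},\qquad r_*=\min\left\{\frac2{n+1},\frac{2(1+s)}{2n+1-s}\right\}.
\]

\begin{theorem}[optimal orders over all first--degree meshes]\label{th:main2}
Let $\varrho\ge\varrho_0$, with $\varrho_0$ as in Theorem~\ref{th:twoscale}. For a class of discretizations, let $E_N$ be the infimum of $E(\mathcal D)$ over its members of size at most $N$. The following hold for large $N$.
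\begin{enumerate}
\item[(i)] For tensor product meshes and undiscretized controls, $E_N\approx N^{-r_\otimes}$.
\item[(ii)] For arbitrary meshes and undiscretized controls, $E_N\approx N^{-r_*}$.
\item[(iii)] For piecewise constant controls on a freely chosen control mesh, the exponents in (i) and (ii) become $\min\{1/n,r_\otimes\}$ and $\min\{1/n,r_*\}$, respectively.
\end{enumerate}
For arbitrary meshes there are two qualifications. If $s=n/(n+2)$, the upper bounds carry a factor $(\log N)^2$. If $s=1/2$ and $n\ge3$, the lower bound in (ii) is not asserted.
\end{theorem}
\begin{proof}
We first prove the upper bounds. For (i), take $\gamma>0$, $j_*=0$ and $\V=\X\otimes\W$ with $H=\eps^{1/(1+s)}$. This mesh has $\lesssim\eps^{-n/(1+s)-1/2}=\eps^{-1/r_\otimes}$ cells. By Lemmas~\ref{le:vertical}, \ref{le:horizontal} and \ref{le:reduction}, the error is $\lesssim\eps$. For (ii), use Theorem~\ref{th:layered} and Lemma~\ref{le:reduction}. For (iii), add a quasi--uniform control mesh with $h_\PP\approx\eps$, which has $\approx\eps^{-n}$ cells.

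For the lower bounds, write $E=E(\mathcal D)$ and recall that the ball contains $\ud^0$, whose optimal control is $z_0\ne0$. On a tensor product mesh, \eqref{eq:M} and Theorem~\ref{th:twoscale}(ii) give
\[
N\ge M\,\#\T_\Omega\gtrsim E^{-1/2-n/(1+s)}=E^{-1/r_\otimes}.
\]
On an arbitrary mesh with $s\ne1/2$, the bound \eqref{eq:barrier} and Theorem~\ref{th:twoscale}(i) give $E\gtrsim N^{-r_*}$. If $s=1/2$ and $n\le2$, then $r_*=2/(n+1)$ and \eqref{eq:barrier} suffices.

These bounds hold for either treatment of the control. For piecewise constant controls, Lemma~\ref{le:P0} adds $E\gtrsim N^{-1/n}$. This proves (iii), including the case $s=1/2$, in which $r_*\ge1/n$.
\end{proof}

\begin{remark}[the cost of the extended dimension]
We have $r_*\ge1/n$ if and only if $s\ge1/(2n+1)$. Above this threshold, first--degree elements on a layered mesh allow piecewise constant controls to converge at their best order $N^{-1/n}$. Below it, no first--degree mesh achieves that order uniformly on the ball of desired states, even if the control is not discretized. As $s\to0$, all the exponents in Theorem~\ref{th:main2} tend to the exponent $2/(2n+1)$ of Theorem~\ref{th:main1}.
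\end{remark}

\end{document}
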